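# Tight Iteration Complexity of a Distributed Exact Penalty Protocol with Nonincreasing Parameters over Unbalanced Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the worst-case iteration complexity of the exact penalty protocol of Masubuchi, Wada, Fujisaki and Dabbene under nonincreasing parameters. We consider Lipschitz convex problems in a known ball, with no constraint qualification. The parameters are fixed in advance, and steps are limited to a fixed fraction of the radius. For each fixed network and small $\varepsilon$, order $\varepsilon^{-5/2}/\underline\pi$ iterations are necessary and sufficient to bring the objective gap and the constraint violation below $\varepsilon$, where $\underline\pi$ is the smallest entry of the stationary vector of the weight matrix. Monotonicity is essential: an increasing constraint tolerance gives $\varepsilon^{-2}$ up to a squared logarithm. One logarithm is unavoidable as long as the penalty step does not exceed the tolerance.**

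***Index Terms*—Distributed optimization, exact penalty method, unbalanced networks, lower bounds. AMS subject classification: 90C25, 90C60.**

## I. Introduction

In constrained multi-agent optimization, agents seek a common decision while each keeps its objective and constraints private [3]. Masubuchi, Wada, Fujisaki and Dabbene [1], extending [2], gave a particularly simple protocol for this task. Each agent averages the decisions of its neighbors and takes an objective step with parameter $a_t$. It adds a penalty step with parameter $b_t$ if its own constraint violation exceeds a tolerance $c_t$. They proved that on unbalanced networks the agents reach consensus and approach Pareto optimality along a subsequence. They gave no rate.

Known rates concern other methods. Mai and Abed [4] obtain rates like those of the centralized subgradient method on unbalanced networks, using projections and a regularity condition on the constraint sets. Switching subgradient methods [6], [7] need $O(\varepsilon^{-2})$ iterations without such a condition. However, they suspend the objective step whenever *any* constraint is sufficiently violated, which is global information. For nonsmooth penalty methods with predetermined parameters and no constraint qualification, the best bound we know is $O(\varepsilon^{-4})$, for the averaged incremental method of Kaushik and Yousefian [5].

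This paper shows how far the protocol of [1] can be improved by tuning its parameters. With nonincreasing parameters, as in all examples of [1], the exact exponent is $5/2$. To our knowledge, both the lower and the upper bound are new even for one agent.

The exponent comes from two conflicting requirements. Near the end of a run, the penalty steps must add up to order $1/(\underline\pi\varepsilon)$, or the least influential agent cannot enforce its constraint. But these steps must mostly be of order at most $\varepsilon^{3/2}$, or they can chatter at the tolerance level and push the decision away from optimality. We also show that an increasing tolerance removes the second obstruction.

Our upper bounds adapt the moving reference point of Zamani and Glineur [8] and the use of a Moreau envelope as a Lyapunov function [9]. An increasing feasibility tolerance was used for another purpose, to prevent cycling in active-set methods, by Gill et al. [10].

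Section II defines the problem class, and Section III states the results. Sections IV–VI contain the proofs. Section VII evaluates the bounds on some networks, and Section VIII concludes.

### Notation

The Euclidean norm is $\|\cdot\|$, and $r_+=\max\{r,0\}$. An interval of times is a set of consecutive integers, and $|I|$ is its size.

## II. Problem formulation

### A. Network

Let $\mathcal A=\{1,\dots,N\}$ be the set of agents and $W=(w^{ij})$ the weight matrix.

*Assumption 1:* $W$ is nonnegative, its rows sum to one, its diagonal is positive, and its graph is strongly connected.

Let $\pi$ be the positive probability vector with $\pi^\top W=\pi^\top$, and let $\underline\pi=\min_i\pi^i$. Fix $R\ge1$ such that, for all vectors $x^1,\dots,x^N$,

$$\max_{j,k}\|x^j-x^k\|^2\le RQ,\qquad Q:=\tfrac12\sum_{i,j,k}\pi^iw^{ij}w^{ik}\|x^j-x^k\|^2. \tag{1}$$

One may take $R=N/(\underline\pi\,\underline w^2)$, where $\underline w$ is the smallest positive weight. Indeed, each edge has coefficient at least $\underline\pi\,\underline w^2$ in $Q$, and the Cauchy–Schwarz inequality applies along a path.

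### B. Class of problems

Agent $i$ has convex functions $f^i,g^i$ and an affine map $h^i$ on $\mathbf R^n$. Put $G^i=\max\{g^i,\|h^i\|_\infty\}\ge0$. The problem is

$$\text{minimize }\ F(x)=\sum_i\pi^if^i(x)\quad\text{subject to}\quad G^i(x)=0,\ i\in\mathcal A. \tag{2}$$

Its solutions are Pareto optimal for $f^1,\dots,f^N$. An *instance* consists of such functions and initial points $x_1^i$ satisfying the following.

*Assumption 2:* Problem (2) is feasible. For every $i$, the functions $f^i$ and $G^i$ are 1-Lipschitz, $g^i(x)\ge\|x\|-1$ for all $x$, and $\|x_1^i\|\le1$.

Thus each agent includes a known ball among its constraints, which makes the boundedness assumption of [1] quantitative. Other radii and Lipschitz constants follow by scaling. All instances constructed below have $h^i=0$.

Let $x_*$ solve (2), and let $f_*=F(x_*)$. We measure the error by the convex function used in [1],

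$$H(x)=\max\{F(x)-f_*,\,G^1(x),\dots,G^N(x)\}.$$

## III. The protocol and its complexity

A *schedule* of length $T$ is a sequence $(a_t,b_t,c_t)_{t=1}^T$ with $0<a_t,b_t\le1/20$ and $c_t\ge0$. It may depend on $W$ and on the target accuracy, but not on the instance.

*Protocol 1* ([1])*:* For $t=1,\dots,T$, agent $i$ computes

$$\xi_t^i=\sum_jw^{ij}x_t^j,\qquad x_{t+1}^i=\xi_t^i-a_tu_t^i-b_t\chi_t^iv_t^i. \tag{3}$$

Here $u_t^i\in\partial f^i(\xi_t^i)$ and $v_t^i\in\partial G^i(\xi_t^i)$ are arbitrary. The indicator $\chi_t^i$ is 1 if $G^i(\xi_t^i)>c_t$ and 0 otherwise.

Write $\bar x_t=\sum_i\pi^ix_t^i=\sum_i\pi^i\xi_t^i$.

*Definition 1:* A schedule is *$\varepsilon$-accurate* if $\max_iH(x_{T+1}^i)\le\varepsilon$ for every instance and every choice of subgradients. It is *$\varepsilon$-accurate on average* if there is a probability vector $(\omega_1,\dots,\omega_{T+1})$ such that $H(\sum_t\omega_t\bar x_t)\le\varepsilon$ for every instance and every choice of subgradients.

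By convexity, the first property implies the second with $\omega_{T+1}=1$. The second also holds whenever every agent's own average $\sum_t\omega_tx_t^i$ is guaranteed to have error at most $\varepsilon$.

*Remark 1:* The conditions $b_t^2/a_t\to0$ and $a_t/(b_tc_t)\to0$ of [1] imply $b_t/c_t\to0$. Hence the inequality $b_t\le c_t$, used in some statements below, eventually holds for all parameters allowed in [1].

In the theorems, $\kappa,C,\varepsilon_0$ are absolute positive constants, $W$ is any matrix satisfying Assumption 1, $0<\varepsilon\le\varepsilon_0$, and $\ell=\ln(1/(\underline\pi\varepsilon))$. We have not optimized the constants.

*Theorem 1:* Let $b_t$ and $c_t$ be nonincreasing. Then

$$T\ge\frac{\kappa}{\underline\pi\,\varepsilon^{5/2}}$$

in each of the following cases:

(i) the schedule is $\varepsilon$-accurate;

(ii) the schedule is $\varepsilon$-accurate on average, $a_t$ is nonincreasing, and $b_t\le c_t$ for all $t$.

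*Theorem 2:* There is an $\varepsilon$-accurate schedule with $a_t,b_t$ nonincreasing, $c_t$ constant, $b_t\le c_t$, and

$$T\le C\left(\frac1{\underline\pi\,\varepsilon^{5/2}}+\frac{R\ell}{\varepsilon^2}\right).$$

For each fixed $W$, the second term is of lower order as $\varepsilon\to0$. The two bounds then match up to an absolute factor. The next result shows that the condition on $c_t$ in Theorem 1 cannot be dropped.

*Theorem 3:* (i) There is an $\varepsilon$-accurate schedule with $a_t,b_t$ nonincreasing, $c_t$ increasing, $b_t\le c_t$, and $T\le C\varepsilon^{-2}(\ell^2/\underline\pi+R\ell)$.

(ii) Every $\varepsilon$-accurate schedule with $b_t\le c_t$ for all $t$, monotone or not, has $T\ge\kappa\varepsilon^{-2}\ln(1/\varepsilon)/\underline\pi$.

*Proof:* See Sections IV, V and VI, respectively. ∎

The lower bounds are worst-case statements about Protocol 1. The hard instances may depend on $\varepsilon$ and on the schedule. Throughout the proofs, $\varepsilon\le2^{-12}$.

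## IV. Proof of Theorem 1

Fix a schedule that is $\varepsilon$-accurate on average with weights $\omega$. In case (i), take $\omega_{T+1}=1$.

### A. Total length of the penalty steps

Let $256\varepsilon\le\sigma\le1/8$ and $\theta=128\varepsilon/\sigma\le1/2$. Put $q(s)=s^2$ for $|s|\le1$ and $q(s)=2|s|-1$ otherwise. For $x=(z,s)\in\mathbf R^2$, give every agent the objective

$$f(z,s)=\sigma q(s)-\min\{z/2,\ \sigma s\}. \tag{4}$$

Choose $p$ with $\pi^p=\underline\pi$. Let $g^p(x)=\max\{\theta z,\|x\|-1\}$, and let $g^i(x)=\|x\|-1$ for $i\ne p$. All agents start at $(2\sigma,1/2)$. Assumption 2 holds. On the feasible set $f\ge\sigma s^2-z/2\ge0$, so $f_*=f(0)=0$.

The box $\mathcal B=[-1/40,1/4]\times[0,1/2]$ lies in the open unit ball. If $\xi_t^i=(z,s)\in\mathcal B$, then

$$x_{t+1}^i=\Big(z+\tfrac12a_tm_t^i-\theta b_t\chi_t^i,\ \ (1-2\sigma a_t)s+\sigma a_t(1-m_t^i)\Big). \tag{5}$$

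Here $m_t^i\in[0,1]$ is positive only if $z\le2\sigma s\le\sigma$, and $\chi_t^i=1$ exactly when $i=p$ and $\theta z>c_t$. Hence all iterates stay in $\mathcal B$. Fix any run, and write $m_t=\sum_i\pi^im_t^i$ and $\bar x_t=(\bar z_t,\bar s_t)$.

*Lemma 1:* There is a time $t^*$ with $\omega_{t^*}>0$ and $\sum_{t\ge t^*}\omega_t\ge1/2$ such that

$$\sum_{t\in I_\sigma}a_tm_t\ge\frac1{8\sigma},\qquad I_\sigma:=\Big\{t<t^*:\sum_{t<k<t^*}a_k<\frac1\sigma\Big\}. \tag{6}$$

*Proof:* If $(z,s)\in\mathcal B$ and $H(z,s)\le\varepsilon$, then $z\le\sigma/128$ and $\sigma s^2\le\varepsilon+z/2\le\sigma/128$. Thus $\sum_t\omega_t\bar s_t\le1/8$, and the times with $\bar s_t\le1/4$ have total weight at least $1/2$. Let $t^*$ be the first of them with positive weight.

By (5), $\zeta_t=1/2-\bar s_t\in[0,1/2]$ satisfies

$$\zeta_1=0,\qquad \zeta_{t+1}=(1-2\sigma a_t)\zeta_t+\sigma a_tm_t.$$

The interval $I_\sigma$ either starts at 1 or has $\sum_{I_\sigma}a_t\ge1/\sigma$. In both cases,

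$$\tfrac14\le\zeta_{t^*}\le\tfrac12e^{-2}+\sigma\sum_{I_\sigma}a_tm_t,$$

which gives (6). ∎

*Lemma 2:* Let $c_t$ be nonincreasing, and take $t^*$ from Lemma 1 with $\sigma=1/8$. There is an interval $I$ ending at $t^*-1$ such that

$$\sum_Ia_t\le9,\qquad\sum_Ib_t\ge\frac{2^{-13}}{\underline\pi\varepsilon},\qquad c_t<256\varepsilon\ \text{ on }I. \tag{7}$$

*Proof:* Here $\theta=1024\varepsilon$. Average the first coordinate of (5) with weights $\pi^i$, and sum over $I_\sigma$. By (6) and the width of $\mathcal B$,

$$\underline\pi\theta\sum_{I_\sigma}b_t\chi_t^p\ge\tfrac12-\tfrac{11}{40}\ge\tfrac18.$$

Let $I$ be the part of $I_\sigma$ from its first time with $\chi_t^p=1$ onward. At that time $c_t<\theta/4=256\varepsilon$. Finally, $\sum_{I_\sigma}a_t\le8+1/20$. ∎

*Remark 2:* The conditions of [1] also imply $a_t/c_t^2\to0$. Suppose that $c_t$ is nonincreasing and $a_t\le c_t^2$ for all $t$, and take $\sigma=256\varepsilon$. Nothing moves, and $m_t=0$, until $c_t<256\varepsilon$. Hence (6) gives $T\ge2^{-27}\varepsilon^{-3}$. A schedule attaining the exponent $5/2$ must therefore leave this regime.

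### B. Chattering at the tolerance level

Let $b_t,c_t$ be nonincreasing. Take $I$ and $t^*$ from Lemma 2, and put $A=\max\{1,\sum_{t\ge\min I}a_t\}$. The symbols $\theta$ and $\sigma$ now receive new values.

*Lemma 3:* Let $J=\{t_0,\dots,t_1\}\subset I$ be an interval on which $\beta\le b_t\le5\beta/4$. Put

$$\theta=4(256\varepsilon+\beta),\qquad d=\min\Big\{\theta\sum_Jb_t,\ \frac\beta{128\theta}\Big\}.$$

Then $d^2\le10\varepsilon A$.

*Proof:* Note that $\theta\le1/2$ and $d\le1/512$. Let $\sigma=d/(2A)$. Put $\tau_0=0$ and $\tau_t=\nu(1+\sum_{k<t}a_k)$ for $t\ge1$, where $\nu>0$ is small enough that $\tau_{T+1}<\beta/16$. For $x=(y,z,s)\in\mathbf R^3$, define

$$\begin{aligned}
\psi(y)&=\max\{|y|/4,\ |y|/2-\beta/32\},\\
f(x)&=-\nu y+\sigma(z-\nu)_+,\\
\tilde g(x)&=c_{t_0}+\psi(y)-\tau_{t_0-1}/4-\theta(z+s).
\end{aligned}$$

Give every agent the objective $f$, the constraint function $\max\{\tilde g,\|x\|-1\}$, and the initial point $(\nu,0,0)$. The point $(0,0,1/4)$ is feasible and has value 0. Thus Assumption 2 holds, and

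$$H(x)\ge f(x)\ge\sigma z-2\nu\qquad(\|x\|\le1). \tag{8}$$

Let all agents choose the same subgradients. They then share one trajectory $x_t=(y_t,z_t,s_t)$.

*Step 1: The first penalty step occurs at $t_0$.* Until a penalty step is taken, $x_t=(\tau_t,0,0)$ and $\tilde g(x_t)=c_{t_0}+(\tau_t-\tau_{t_0-1})/4$. This is at most $c_t$ for $t<t_0$, and it exceeds $c_t$ at $t=t_0$.

*Step 2: The ball constraint is never active.* We show by induction that

$$|y_t|\le b_{t_0}/2+\tau_t\le\beta,\qquad-\sigma/20\le z_t\le s_t\le3/10. \tag{9}$$

These bounds place $x_t$ in the open unit ball, so any penalty step uses $\tilde g$. Such a step moves $y$ by at most $b_{t_0}/2$, in the direction of zero if $y\ne0$. It adds $\theta b_t\le1/40$ to both $z$ and $s$. It requires $\tilde g(x_t)>0$, which gives $z_t+s_t<1/4$ and hence $s_t<1/4+1/40$.

The objective step adds $\nu a_t$ to $y$. It decreases $z$ only when $z\ge\nu$, and by at most $\sigma a_t$. This proves (9). It also shows that $s_t$ is nondecreasing and that $z_t\ge s_t-\sigma A$.

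*Step 3: $s_{t_1+1}\ge d$.* We may assume $s_{t_1+1}<\beta/(128\theta)$, so that $\theta(z_t+s_t)<\beta/64$ on $J$. It suffices to show that a penalty step occurs at every time in $J$. We claim that

$$\big|y_t-(-1)^{t-t_0}b_t/4\big|\le(b_{t_0}-b_t)/4+\tau_t\qquad(t_0<t\le t_1). \tag{10}$$

Since $0<y_{t_0}<\beta/8$, we have $y_{t_0+1}=\tau_{t_0+1}-b_{t_0}/4$, which gives the first case. If (10) holds at $t$, then

$$(-1)^{t-t_0}y_t>\beta/4-\beta/16-\beta/16=\beta/8.$$

Consequently $\psi(y_t)>\beta/32$, and

$$\tilde g(x_t)>c_{t_0}+\beta/32-\beta/64-\beta/64\ge c_t.$$

A penalty step therefore occurs, and $y_{t+1}=y_t+\nu a_t-(-1)^{t-t_0}b_t/2$. If $t<t_1$, the left side of (10) grows by at most $\nu a_t+(b_t-b_{t+1})/4$. This completes the induction.

*Step 4: The displacement is not repaired.* For $t\ge t^*$ we have $z_t\ge d-\sigma A=d/2$. At all other times $z_t\ge-d/40$ by (9). Hence $\sum_t\omega_tz_t\ge d/5$, and (8) gives $\varepsilon\ge d^2/(10A)-2\nu$. Let $\nu\to0$. ∎

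### C. Proof of the bound

We may assume $T\le\varepsilon^{-5/2}/\underline\pi$. In case (i), $t^*=T+1$, so $A\le9$. In case (ii), (7) and $b_t\le c_t$ give $|I|\ge2^{-21}/(\underline\pi\varepsilon^2)$. Also $a_t\le9/|I|$ for $t\ge t^*$, so $A\le9T/|I|$. In both cases, therefore,

$$A\le9T/|I|,\qquad\delta:=\sqrt{10\varepsilon A}\le2^{14}\varepsilon^{1/4}. \tag{11}$$

Take $\varepsilon_0$ small enough that $\delta\le2^{-10}$. Partition $I$ into the intervals

$$J_k=\{t\in I:\beta_k<b_t\le5\beta_k/4\},\qquad\beta_k=(4/5)^k/20,\quad k\ge1.$$

By Lemma 3, each nonempty $J_k$ satisfies

$$\sum_{J_k}b_t\le\frac\delta{1024\varepsilon}\qquad\text{or}\qquad\beta_k\le512\delta(256\varepsilon+\beta_k).$$

The second alternative implies $\beta_k\le2^{18}\delta\varepsilon$. Since $\delta\ge\sqrt\varepsilon$, at most $7\ln(1/\varepsilon)$ of the numbers $\beta_k$ exceed this level. Thus (7) yields

$$\frac{2^{-13}}{\underline\pi\varepsilon}\le\frac{7\delta\ln(1/\varepsilon)}{1024\varepsilon}+2^{19}\delta\varepsilon|I|.$$

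By (11), for a small absolute $\varepsilon_0$ the first term on the right is at most half the left side. Also by (11), $\delta|I|\le\sqrt{90\varepsilon}\,T$. Hence $T\ge\kappa/(\underline\pi\varepsilon^{5/2})$. ∎

## V. Proof of Theorem 2

We analyze a family of schedules that will also serve for Theorem 3. Let $0<\gamma\le1/512$, $\lambda=1/(\underline\pi\gamma)$, and $0<\eta_t\le\gamma^2/(128R)$. Define

$$\Lambda_1=1/\gamma,\quad\Lambda_{t+1}=(1-\eta_t)\Lambda_t,\quad a_t=\eta_t\Lambda_t,\quad b_t=\lambda\eta_t\min\{8,\Lambda_t\}. \tag{12}$$

Then $4a_t\le b_t\le\lambda a_t$. Put $r_t=c_t-b_t$ for $t\ge1$. We require, for some $r_0\ge\gamma$ and $d_t\in[0,\gamma]$, that

$$b_t\le\gamma,\qquad2\gamma\le c_t\le3\gamma,\qquad r_t\ge(1-\eta_t)r_{t-1}+\eta_t(c_t-d_t). \tag{13}$$

In particular, $r_t\ge\gamma$. Subtracting a constant from the objectives, assume $f_*=0$.

### A. Boundedness

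*Lemma 4:* Under (12) and (13), $\|x_t^i-x_*\|\le4$ for all $i$ and $t$.

*Proof:* This holds at $t=1$. If it holds at $t$, then $\rho=\|\xi_t^i-x_*\|\le4$. If $\rho\le3$, the next distance is at most $3+a_t+b_t\le4$. If $\rho>3$, then $G^i(\xi_t^i)\ge\rho-2>c_t$, and

$$\|x_{t+1}^i-x_*\|^2\le\rho^2+2a_t\rho-2b_t(\rho-2)+(a_t+b_t)^2\le\rho^2-\tfrac12b_t+2b_t^2\le\rho^2.\qquad∎$$

### B. A Lyapunov function

Define

$$E_t(y)=\sum_i\pi^i\|x_t^i-y\|^2,\qquad\Phi_t(y)=F(y)+\lambda\sum_i\pi^i(G^i(y)-r_t)_+,$$

$$V_t=\min_y\Big\{\Phi_{t-1}(y)+\frac{E_t(y)}{2\Lambda_t}\Big\},\qquad S=\frac{32}{\gamma^2}\sum_{t=1}^T\frac{\eta_td_t^2}{\Lambda_t}.$$

*Lemma 5:* Under (12) and (13), $V_{T+1}\le3\gamma+S$.

*Proof:* Fix $t$, and omit it from $a,b,c,d,\eta,\bar x,\xi^i,\chi^i$. Let $Q$ be the form in (1) at time $t$. Put

$$\Delta=\max_i\|\xi^i-\bar x\|,\qquad P^i=(G^i(\xi^i)-c)_+,\qquad\bar P=\sum_i\pi^iP^i.$$

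By (1), both $\Delta^2$ and $E_t(\bar x)$ are at most $RQ$. By Lemma 4, $\Delta\le8$ and $P^i\le4$.

For any $y$, the subgradient inequalities give

$$\|x_{t+1}^i-y\|^2\le\|\xi^i-y\|^2-2a\big(f^i(\xi^i)-f^i(y)\big)-2b\chi^i\big(G^i(\xi^i)-G^i(y)-b\big)+2a^2.$$

Moreover,

$$\chi^i\big(G^i(\xi^i)-G^i(y)-b\big)\ge P^i-(G^i(y)-r_t)_+,\qquad\sum_i\pi^i\|\xi^i-y\|^2=E_t(y)-Q.$$

Using $b\le\lambda a$ and $f^i(\xi^i)\ge f^i(\bar x)-\Delta$, we obtain

$$\tfrac12E_{t+1}(y)\le\tfrac12E_t(y)-\tfrac12Q+a\Phi_t(y)-aF(\bar x)+a\Delta-b\bar P+a^2. \tag{14}$$

Now let $y$ attain $V_t$. Let $\iota=1$ if $\Lambda_t>8$, and $\iota=0$ otherwise. Thus $b=8\lambda\eta$ if $\iota=1$, and $b=\lambda a$ if $\iota=0$. Put

$$\mu_1=\frac{\eta(\Delta+d)}\gamma,\qquad\mu_2=\frac{\iota\eta\max_iP^i}\gamma,\qquad\mu=\mu_1+\mu_2,\qquad\alpha=1-\eta-\mu.$$

Since $\eta+\mu\le13\eta/\gamma\le1/(4R)$, the point

$$y'=\alpha y+\eta\bar x+\mu x_*$$

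is a convex combination. Its weight on $x_*$ is chosen to offset the constraint violation brought in by $\bar x$.

Convexity gives $G^i(y')\le\alpha G^i(y)+\eta(c+P^i+\Delta)$, while (13) gives $r_t\ge\alpha r_{t-1}+\mu\gamma+\eta(c-d)$. Therefore

$$(G^i(y')-r_t)_+\le\alpha(G^i(y)-r_{t-1})_++(1-\iota)\eta P^i.$$

Together with the convexity of $F$, this yields

$$\Lambda_t\Phi_t(y')\le\alpha\Lambda_t\Phi_{t-1}(y)+aF(\bar x)+(1-\iota)b\bar P. \tag{15}$$

Next, $\bar x-y'=\alpha(\bar x-y)+\mu(\bar x-x_*)$. Lemma 4 and two applications of the Cauchy–Schwarz inequality give

$$\|\bar x-y'\|^2\le\alpha\|\bar x-y\|^2+\frac{16\mu^2}{\eta+\mu}\le\alpha\|\bar x-y\|^2+\frac{16\mu_1^2}\eta+16\mu_2.$$

We have

$$\frac{16\mu_1^2}\eta\le\frac Q4+\frac{32\eta d^2}{\gamma^2},\qquad16\mu_2\le2\iota b\bar P,\qquad(1-\alpha)E_t(\bar x)\le\frac Q4.$$

Since $E_t(\cdot)=E_t(\bar x)+\|\bar x-\cdot\|^2$, it follows that

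$$\tfrac12E_t(y')\le\tfrac\alpha2E_t(y)+\tfrac14Q+\iota b\bar P+16\eta d^2/\gamma^2. \tag{16}$$

Use $y'$ in the definition of $V_{t+1}$ and in (14). With (15), (16) and $\Lambda_{t+1}+a=\Lambda_t$, we get

$$\begin{aligned}
\Lambda_{t+1}V_{t+1}&\le\alpha\Lambda_tV_t-Q/4+a\sqrt{RQ}+a^2+16\eta d^2/\gamma^2\\
&\le\alpha\Lambda_tV_t+2Ra^2+16\eta d^2/\gamma^2.
\end{aligned}$$

Since $\alpha\Lambda_t\le\Lambda_{t+1}$ and $\Lambda_{t+1}\ge\Lambda_t/2$,

$$(V_{t+1})_+\le(V_t)_++4R\eta_ta_t+\frac{32\eta_td_t^2}{\gamma^2\Lambda_t}.$$

Testing with $x_*$ gives $V_1\le2\gamma$. Also $\sum_t4R\eta_ta_t\le\gamma/32$, because $\sum_ta_t\le\Lambda_1$. Summing over $t$ proves the lemma. ∎

*Lemma 6:* If in addition $\Lambda_{T+1}\le\underline\pi\gamma^2$ and $3\gamma+S\le1$, then $H(x_{T+1}^i)\le14\gamma+S$ for all $i$.

*Proof:* Let $y$ attain $V_{T+1}$, and write $E=E_{T+1}(y)$ and $\Lambda=\Lambda_{T+1}$. Lemma 5 gives $F(y)\le3\gamma+S$. Lemma 4 gives

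$$F(y)\ge-\|y-x_*\|\ge-4-\sqrt E\ge-5-E/(4\Lambda).$$

Since $V_{T+1}\le1$, we conclude that

$$\lambda\sum_i\pi^i(G^i(y)-r_T)_++E/(4\Lambda)\le6.$$

Thus $G^i(y)\le9\gamma$ and $\|x_{T+1}^i-y\|\le5\gamma$ for all $i$. The claim follows because $H$ is 1-Lipschitz. ∎

### C. Choice of the parameters

Let $\gamma=\varepsilon/2400$, $c_t=2\gamma$, $L_t=\Lambda_t/8$, and

$$\eta_t=\min\Big\{\frac{\gamma^2}{128R},\ \ \underline\pi\gamma^{5/2}\max\{L_t^{1/4},L_t^{-1/4}\}\Big\}.$$

Stop at the first $T$ with $\Lambda_{T+1}\le\underline\pi\gamma^2$. Both $a_t$ and $b_t$ are nondecreasing functions of $L_t$, so they are nonincreasing in $t$. Since $L_t\le1/(8\gamma)$,

$$b_t\le8\gamma^{3/2}\min\{L_t^{1/4},L_t^{3/4}\}\le\gamma. \tag{17}$$

As $r_t$ is nondecreasing, (13) holds with $r_0=r_1$ and $d_t=b_t$.

For each integer $k$, let $B_k=\{t\le T:2^k<L_t\le2^{k+1}\}$. Then $\sum_{B_k}\eta_t\le\ln2+1/128\le1$, and $\max\{L_t,1/L_t\}\ge2^{|k|-1}$ on $B_k$. By (17),

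$$S\le256\gamma\sum_t\eta_t\min\{L_t^{1/2},L_t^{-1/2}\}\le256\gamma\sum_k2^{(1-|k|)/2}\le2304\gamma.$$

Lemma 6 shows that the schedule is $\varepsilon$-accurate. Finally,

$$|B_k|\le\frac{128R}{\gamma^2}+\frac{2^{(1-|k|)/4}}{\underline\pi\gamma^{5/2}},$$

and at most $2+\log_2(1/(\underline\pi\gamma^3))$ of these sets are nonempty. Summing over $k$ gives the stated bound on $T$. ∎

## VI. Proof of Theorem 3

### A. An increasing tolerance

Let $\gamma=\varepsilon/14$ and $K=\ln(1/(\underline\pi\gamma^3))$. Use (12) with

$$\eta_t=\eta=\frac{\gamma^2}{128R+32K/\underline\pi},\qquad T=\lceil K/\eta\rceil,\qquad c_t=(2+t/T)\gamma.$$

Then $a_t,b_t$ are nonincreasing, $b_t\le\gamma/(4K)$, $\eta T\le2K$, and $\Lambda_{T+1}\le\underline\pi\gamma^2$. With $r_0=2\gamma-b_1$,

$$(1-\eta)(r_t-r_{t-1})\ge\frac\gamma{2T}\ge\eta b_t.$$

Thus (13) holds with $d_t=0$, so $S=0$. Lemma 6 proves (i).

### B. The logarithmic lower bound

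Take an $\varepsilon$-accurate schedule with $b_t\le c_t$. Let $\varepsilon^{1/3}\le\sigma\le1/32$, and define the interval

$$I'_\sigma=\Big\{t:\frac1{32\sigma}\le\sum_{k>t}a_k<\frac1\sigma\Big\}.$$

We first show that $a_t\le2\sigma$ on $I'_\sigma$. Give all agents $f(x)=\max\{x,-\sigma^2x\}$ and $g(x)=|x|-1$ on $\mathbf R$, starting at 0. Choose the objective subgradient 0 before time $t$ and 1 at time $t$. If $a_t>2\sigma$, the final point is below $-\sigma$. Its error exceeds $\sigma^3\ge\varepsilon$, a contradiction.

Now use instance (4), with $\theta=128\varepsilon/\sigma$ and $t^*=T+1$. The times in $I_\sigma\setminus I'_\sigma$ have total objective step at most $1/(32\sigma)+1/20\le1/(16\sigma)$. By (6),

$$\sum_{I'_\sigma}a_tm_t\ge\frac1{16\sigma}. \tag{18}$$

A penalty step at first coordinate $z$ subtracts $\theta b_t\le\theta c_t<\theta^2z\le z/2$. Hence the first coordinates $z_t^i$ stay nonnegative, and

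$$Z_t:=\sum_i\pi^i\min\{z_t^i,2\sigma\}\in[0,2\sigma].$$

For $t\in I'_\sigma$, the three parts of an iteration affect $Z_t$ as follows.

- Averaging does not decrease it, by concavity.
- The objective steps add $a_tm_t/2$, because they change $z$ only when $z\le\sigma$, and by at most $\sigma$.
- A penalty step taken at $z>4\sigma$ leaves it unchanged. One taken at $z\le4\sigma$ has $b_t<4\sigma\theta=512\varepsilon$, and subtracts at most $512\underline\pi\theta\varepsilon$.

Summing and using (18), we obtain

$$2\sigma\ge\frac1{32\sigma}-512\underline\pi\theta\varepsilon|I'_\sigma|.$$

Therefore $|I'_\sigma|\ge2^{-22}/(\underline\pi\varepsilon^2)$. The intervals for $\sigma=32^{-k}$, $1\le k\le\ln(1/\varepsilon)/(3\ln32)$, are disjoint. Adding their lengths proves (ii). ∎

## VII. Examples

If $W$ is doubly stochastic, then $\underline\pi=1/N$. As $\varepsilon\to0$, the complexity with nonincreasing parameters is of order $N\varepsilon^{-5/2}$, on a ring and on a complete graph alike.

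The five-agent matrix in the numerical example of [1] has $\pi=(1,2,3,1,1)^\top/8$. Its network factor is 8, compared with 5 for balanced weights.

Imbalance can also cost an exponential factor. Let $w^{11}=3/4$, $w^{12}=1/4$ and $w^{NN}=w^{N1}=1/2$. For $1<i<N$, let $w^{ii}=1/2$ and $w^{i,i+1}=w^{i1}=1/4$. Then $\pi^{i+1}=\pi^i/2$, so Theorem 1 gives

$$T\ge\kappa(2^N-1)\varepsilon^{-5/2},$$

although every positive weight is at least $1/4$.

## VIII. Conclusions

For Lipschitz convex problems in a known ball, the protocol of [1] with nonincreasing schedules has worst-case complexity of order $\varepsilon^{-5/2}/\underline\pi$ on each fixed network as $\varepsilon\to0$. The lower bound uses instances of dimension at most three. When $b_t\le c_t$, it also holds for every predetermined average of the iterates.

An increasing tolerance lowers the exponent to 2. Among schedules with $b_t\le c_t$, we have placed the remaining factor between $\ln(1/\varepsilon)$ and $\ln^2(1/\varepsilon)$ on a fixed network, and its exact order is left open. The case of a nonincreasing tolerance with nonmonotone penalty steps is also open.
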